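# Safe Contextual Pricing without a Jump Budget: Learning the Cheapest Way to Meet a Stockout Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who posts one price to many consumers, and commits inventory in advance, must trade profit against stockouts. Anonymous (2026) bounds the regret in this problem by $\widetilde O(T^{2/3})$ plus the cost of the algorithm's own safety inventory. That bound assumes an *adjacent-jump budget* on the algorithm's trajectory, and its safety term can exceed the necessary cost by $\Omega(T)$. We remove both the assumption and the term. Our algorithm, JR-CPA, has at most $\alpha t$ stockouts in the first $t$ rounds, for every $t$ and on every sample path. Under arbitrary bounded noise, its regret is $O(T^{2/3}\log^{5/3}(T/\sigma))$ against the best safe clairvoyant whose prices have density at most $1/\sigma$. The resolution $\sigma$ may therefore be superpolynomially small. This gives $\widetilde O(T^{2/3})$ regret against the exact safe clairvoyant when the target is slack near the optimal price, and also when it binds, provided near-ties between valuations are polynomially rare. Some qualification is necessary: with two consumers and two-point noise, the worst-case regret against the exact safe clairvoyant is linear. The main idea is that a jump of the demand curve large enough to harm the seller can be used to halve the error of the utility estimate.

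## 1 Introduction

Many pricing algorithms cope with discontinuous demand by marking the price down slightly, since a lower price loses no customer. A service-level constraint breaks this device. The markdown may cross an atom of the valuation law, attract a customer for whom no unit was stocked, and cause a stockout. Profit needs a lower bound on demand, while safety needs an upper bound at the same price.

Anonymous (2026) introduced a model with this difficulty, in which $n$ consumers share a price and the stockout rate must not exceed $\alpha$. Theorem 1 of that paper bounds the regret of its algorithm, CP-CPA, by $\widetilde O(T^{2/3})+\gamma_{\max}\mathbb E[D_T^+]$, where $D_T^+$ counts the units added by a conformal layer. The theorem assumes that the posted prices are seldom close to a jump of the demand curve. Enforcing this is left open. The theorem also does not compare the cost of $D_T^+$ with the least possible cost of safety.

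**Problem and algorithm.** We study the same problem under weaker assumptions. Our benchmark is a clairvoyant who optimises price and inventory jointly, subject to the long-run stockout constraint. JR-CPA (Jump-Refined Contextual Pricing and Allocation) builds two-sided confidence intervals for purchase probabilities at successively finer price scales. At each scale, either it certifies that the remaining jumps are harmless, or it finds a steep part of the demand curve. In the second case it uses that part to estimate utilities twice as accurately, and moves to the next scale.

**Why adding inventory is not enough.** Take two consumers whose valuations are independently $0.6$ or $1$ with equal probability. Let supply be free, the holding cost be $1/2$, and $\alpha=0.1$.

- Price $1$ with one unit earns $0.25$ and stocks out with probability $1/4$. This is the unconstrained optimum.
- Price $0.6$ with two units earns $0.2$ and never stocks out.

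Mixing these with weights $0.4$ and $0.6$ is safe and earns $0.22$. At every price above $0.6$, however, expected profit is at most the stockout probability. So a safe seller whose prices approach the unconstrained optimum, as those of CP-CPA are designed to, earns at most $0.1+o(1)$ per round.

**Contributions.**

1. **Regret with no jump budget and no safety-inventory term** (Theorem 1). The bound holds for all bounded noise and needs no covariance condition. Its exponent $2/3$ is optimal. Whenever the earlier theorem applies, ours implies a bound of the same form (Corollary 1).
2. **The limit of what can be learned** (Propositions 1 and 2). The finite resolution of the benchmark is negligible unless valuations nearly tie. When they do, the exact benchmark can force linear regret.
3. **Coverage with no excess** (Theorems 2 and 3). The stockout rate is at most $\alpha$ at all times, and on every segment of a fixed partition if required.

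## 2 Related Work

**Contextual dynamic pricing.** Kleinberg & Leighton (2003) prove an $\Omega(T^{2/3})$ lower bound for one buyer per round with i.i.d. valuations in $[0,1]$. With linear contexts this rate is attained, up to logarithms, by Tullii et al. (2024) for Lipschitz noise and by Xu & Wang (2026) for arbitrary bounded noise. The latter uses markdowns for a single buyer and has no constraint. We borrow the uniform-price regression of Fan et al. (2024) and the leverage-triggered exploration of Tullii et al. (2024). Our refinement step is similar in spirit to margin-based localisation for halfspaces (Balcan et al., 2007), and it estimates a slope by a score identity (Stoker, 1986).

**Joint pricing and inventory.** The closest work is Anonymous (2026), from which we take the model, the coupling in Lemma A.1, and the use of one state per segment. Han et al. (2026) study nonparametric contextual pricing and stocking under smoothness conditions. Zhang et al. (2026) obtain $\widetilde O(T^{2/3})$ for monotone demand when inventory is exogenous and stockouts are unconstrained.

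**Online conformal prediction and decisions.** Gibbs & Candès (2021) obtain pathwise long-run coverage. Gollapudi et al. (2026) combine it with regret against the best valid policy for finitely many arms, and for a scalar threshold with Lipschitz cost. Our multiplier update is standard for long-term constraints (Mahdavi et al., 2012). Our safety rule follows the budget idea of conservative bandits (Wu et al., 2016).

**Smoothed benchmarks.** Bounded-density comparators come from Krishnamurthy et al. (2020) and Zhu & Mineiro (2022). Their general worst-case bounds are polynomial in $1/\sigma$, whereas ours is polylogarithmic. Castiglioni et al. (2026) learn distribution functions uniformly from freely chosen one-bit queries. Most of our queries must instead be nearly optimal decisions, and they are shifted by an unknown utility. Proposition 2 uses the needle-in-a-haystack argument known from bilateral trade and brokerage (Cesa-Bianchi et al., 2021; Bolić et al., 2024).

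## 3 Problem Setup

**Protocol.** Prices and costs are scaled to $[0,1]$. In round $t$ the seller sees contexts $X_t=(x_{t,1},\dots,x_{t,n})$ in $\mathbb R^d$. It chooses a price $p\in[0,1]$ and an inventory $K\in\{0,\dots,n\}$. Consumer $j$ has valuation $v_{t,j}=u(x_{t,j})+\xi_{t,j}$, where $u(x)=\langle x,\theta^\star\rangle$. The seller observes only the indicators $\mathbf 1\{p\le v_{t,j}\}$, whose sum is the demand $N_t$.

Units are perishable and are drawn from the suppliers cheapest first. The $k$-th unit has known supply cost $c_k$ and holding cost $\gamma_k$, with $c_1\le\dots\le c_n$. The profit and the stockout indicator are
$$\Pi_t=\sum_{k\le K}\big[(p-c_k)\mathbf 1\{N_t\ge k\}-\gamma_k\big]\in[-2n,n],\qquad \mathrm{err}_t=\mathbf 1\{N_t>K\}.$$
Let $F(X,p,K)$ and $G(X,p,K)$ be their conditional means. Write $S(y)=\mathbb P(\xi\ge y)$ and $q(x,p)=S(p-u(x))$.

**Objective.** A *policy* $\pi$ is a randomised map from $X$ to $(p,K)$. It has mean profit $F(\pi)$ and stockout probability $G(\pi)$. It is a *$\sigma$-policy* if, given $X$, its price has density at most $1/\sigma$. Throughout, $0<\sigma\le1/4$. Define
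$$V^\star=\sup_\pi F(\pi),\qquad V_0=\sup_{G(\pi)\le\alpha}F(\pi),\qquad V_\sigma=\sup_{\sigma\text{-policies},\ G(\pi)\le\alpha}F(\pi).$$
The expected regret studied by Anonymous (2026) is $R_T=TV^\star-\mathbb E\sum_{t\le T}\Pi_t$.

The decision of any algorithm in a uniformly random round defines a policy, its *induced policy*. Hence every algorithm with at most $\alpha T$ expected stockouts satisfies
$$R_T\ge T(V^\star-V_0).\tag{1}$$
Proposition A.1 of Anonymous (2026) states a larger lower bound, based on imposing the constraint in each round separately. That bound does not hold for a long-run constraint. In the example of §1 it equals $0.05T$, while the safe mixture has regret $0.03T$.

**Assumptions.**

**Assumption 1** (Bounded agnostic noise). *The $\xi_{t,j}$ are i.i.d., have mean zero and are independent of the contexts. Valuations lie in $[0,1]$ almost surely.*

**Assumption 2** (Stochastic rounds). *The $X_t$ are i.i.d., and $\|x_{t,j}\|_2,\|\theta^\star\|_2\le B_0$ for a known $B_0\ge1$.*

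Contexts within a round may be dependent. Both assumptions follow from those of Anonymous (2026), whose eigenvalue bound $\lambda_0$ gives $\|\theta^\star\|_2\le\lambda_0^{-1/2}$. Statements about all $x$ refer to the support of the contexts.

## 4 The JR-CPA Algorithm

JR-CPA consists of a *learner* (§4.1–4.3) and a safety layer (§4.4). Let $C_0,C_1$ be sufficiently large absolute integers, and set
$$L=\Big\lceil C_0\log\frac{2ndB_0T}{\sigma}\Big\rceil,\quad \Lambda=\frac{4n}{\alpha},\quad\Gamma=1+\Lambda,\quad\beta=300L,\quad\rho=\frac1{100\sqrt{dL}}.$$

The learner runs in *phases* with accuracies $\varepsilon=\frac12,\frac14,\dots$. A phase has at most $L$ *stages* $s=0,\dots,L-1$, with scales $\delta=2^{-s}\varepsilon$. A stage is a *calibration block* followed by a *survey block*. Each block lasts
$$H=C_1d^3L^4\varepsilon^{-3}$$
rounds.

A *table* consists of two $[0,1]$-valued functions $(\widehat q,w)$ of the pair $(x,p)$. It is *valid* if $|\widehat q-q|\le w$ everywhere. A phase acts on the table left by its predecessor, initially $(0,1)$, and builds a new table $(\widehat q',w')$.

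At the start of a phase, all pairs $(x,p)$ are *active* and have $w'=0$. The utility predictor is $\widehat u=0$, and its domain $D$ contains all contexts. To *resolve* a pair is to fix its entry in the new table and make it inactive.

To *query* $y\in\mathbb R$ is to post the nearest price in $[0,1]$ and record $o=\mathbf 1\{y\le v\}$ for a chosen consumer. This is possible because the answer is known in advance when $y\notin[0,1]$.

### 4.1 Pricing and inventory layer

Let $\widehat F,\widehat G$ be $F,G$ computed with $\widehat q$ in place of $q$. In each round define
$$\Psi_t(X,p,K)=\widehat F(X,p,K)-\lambda_t\big(\widehat G(X,p,K)-\alpha\big)+\Gamma\sum_{j=1}^n(\beta r_t-2w-2w')(x_j,p).\tag{2}$$
The bonus $r_t$ is zero in calibration blocks and is defined in §4.2 for surveys.

The learner draws $p_t$ uniformly from a subset of $[0,1]$ of measure $\sigma$ on which $\max_K\Psi_t(X_t,\cdot,K)$ is largest, breaking ties to the left. It lets $K_t$ be a maximising inventory. This rule $\pi_t$ maximises the mean of $\Psi_t$ among $\sigma$-policies. We call $(p_t,K_t)$ the *nominal action*. It is executed unless modified below.

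The multiplier starts each block at $0$ and follows
$$\lambda_{t+1}=\mathrm{clip}_{[0,\Lambda]}\Big(\lambda_t+\Lambda H^{-1/2}\big(\widehat G(X_t,p_t,K_t)-\alpha\big)\Big).\tag{3}$$

### 4.2 Survey block: finding a jump

An active pair $(x,p)$ lies in *cell* $k=\lfloor(p-\widehat u(x))/\delta\rfloor$. Each cell has a sample count $m_k$, a sample mean $\widehat\mu_k$ and a signed sum $Z_k$, all initially zero. Its radius is $r_k=\min\{1,\sqrt{L/m_k}\}$, with $r_k=1$ when $m_k=0$. The bonus $r_t(x,p)$ is the current radius of the pair's cell if the pair is active, and zero otherwise.

After drawing the nominal action, the learner does the following.

1. It draws a uniform consumer $j_t$ and a uniform sign $\zeta_t\in\{\pm1\}$. If a cell has already been flagged in this block, it sets $\zeta_t=0$ instead.
2. It stocks $K_t$ units and queries $p_t-3\delta\zeta_t$, recording the answer $o$ of consumer $j_t$.
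3. If $(x_{t,j_t},p_t)$ is active in cell $k$, it adds $o$ to that cell's sample and adds $2\zeta_to$ to $Z_k$. It *flags* $k$ if no cell is yet flagged and $Z_k\ge\varepsilon m_k+\sqrt{Lm_k}$.

At the end of the block, some cells are *closed*. Closing $k$ resolves its active pairs with
$$\widehat q'=\widehat\mu_k,\qquad w'=\min\{1,\varepsilon+7r_k\}.\tag{4}$$

If no cell was flagged, all cells are closed and the phase ends.

Otherwise, cells with $m_k=0$ are closed. The others are grouped by $\lfloor\log_2m_k\rfloor$, and each group is listed in increasing order of $k$. Let $k^-$ and $k^+$ be the cells nine places before and after $k$ in its list. Cell $k$ is closed if both exist and
$$\widehat\mu_{k^-}-\widehat\mu_{k^+}\le\varepsilon+3r_k.\tag{5}$$
Pairs still active after stage $L-1$ are resolved with $(0,1)$.

### 4.3 Calibration block: using the jump

Put $\phi(x)=(x,1,\widehat u(x))\in\mathbb R^{d+2}$, $\tau=\varepsilon\rho^2$ and $h=2\delta/\rho$. Start with $\Sigma=e^{-4L}I$.

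If a round contains a context $x\in D$ with $\|\phi(x)\|_{\Sigma^{-1}}>\tau$, the learner *probes* the first such consumer. It stocks $n$ units, adds $\phi(x)\phi(x)^\top$ to $\Sigma$, draws $U\sim\mathrm{Unif}(0,1)$, and queries
$$U\quad\text{if }s=0,\qquad\qquad \widehat u(x)+2\delta k^\circ+h\log\frac U{1-U}\quad\text{if }s\ge1.\tag{6}$$
Here $k^\circ$ is the cell flagged in the previous survey, whose scale was $2\delta$.

Suppose the block makes $m$ probes $(\phi_i,U_i,o_i)$. Set
$$\widehat\vartheta=\Sigma^{-1}\sum_i\phi_io_i,\qquad\widehat g=\frac1m\sum_io_i(1-2U_i).$$
The new predictor is $\phi^\top\widehat\vartheta$ if $s=0$, and $\widehat u+(h/\widehat g)\phi^\top\widehat\vartheta$ if $s\ge1$. If this is undefined, $\widehat u$ is kept. The new domain is $\{x\in D:\|\phi(x)\|_{\Sigma^{-1}}\le\tau\}$. Active pairs whose context has left the domain are resolved with $(0,1)$.

### 4.4 Safety layer

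Round $t$ is a *guard round* if $1+\sum_{i<t}\mathrm{err}_i>\alpha t$. The seller then posts price $1$ and stocks $n$ units. The learner is paused and does not see the round. All other rounds go to the learner.

For fixed $X$ and $K$, the score (2) is piecewise affine in $p$, with breakpoints only at the ends of sampled cells. Each round therefore takes $\mathrm{poly}(n,d,L,T)$ real operations.

## 5 Theoretical Analysis

### 5.1 Regret

**Theorem 1** (Regret of JR-CPA). *There is an absolute constant $C$ such that, under Assumptions 1 and 2, with probability at least $1-T^{-2}$,*
$$\sum_{i\le t}(V_\sigma-\Pi_i)\le C\,\frac{n^2d}{\alpha}\,L^{5/3}\,t^{2/3}\qquad\text{for all }t\le T.$$
*In particular, $R_T\le T(V^\star-V_\sigma)+O\big(\alpha^{-1}n^2dL^{5/3}T^{2/3}\big)$.*

**Proof sketch.** Fix a nearly optimal safe $\sigma$-policy. The score (2) penalises uncertainty, so the regret of a block is governed by the width of the table under this one comparator. The bonus makes the new radii small under the same comparator.

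Price perturbations are cheap until a cell is flagged. A flag certifies noise mass at least $\varepsilon$ in a window of width $O(\delta)$. Near that window the logistic query (6) has an almost linear response, with slope $\Omega(\varepsilon/h)$. Hence $\widetilde O(d^3\varepsilon^{-2})$ probes halve the utility error, *however small that error already is*. Meanwhile, monotonicity and test (5) keep only $O(L/\varepsilon)$ cells open. After $L$ halvings these cells are too narrow for a $\sigma$-policy to visit often. Appendix A gives the proof.

We next compare $V_\sigma$ with the exact benchmarks. Let $\omega(\sigma)$ be the probability that two entries of $(0,v_{t,1},\dots,v_{t,n},1)$ are within $2\sigma$ of each other.

Call the target *locally slack* if, for almost every $X$ and every price within $\sigma$ of an unconstrained optimal price, some profit-maximising inventory stocks out with probability at most $\alpha$. This is the analogue of the slack condition of Anonymous (2026). It needs no margin, and it concerns a neighbourhood of the optimum instead of a whole price grid.

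**Proposition 1** (The cost of finite resolution).

- *(a) $V_0-V_\sigma\le n\sigma+\Gamma n\sqrt{\omega(\sigma)}$.*
- *(b) If the target is locally slack, then $V^\star-V_\sigma\le n\sigma$.*
- *(c) Let $J_\sigma(\pi)=\mathbb E_\pi\sum_j[q(x_j,p-\sigma)-q(x_j,p)]$. Every policy $\pi$ satisfies*
$$V_\sigma\ge F(\pi)-\Lambda(G(\pi)-\alpha)_+-n\sigma-\Gamma J_\sigma(\pi).$$
- *(d) On every instance, $V_\sigma\to V_0$ as $\sigma\to0$.*

**Corollary 1.** *Run JR-CPA with $\sigma=\frac14e^{-\log^2T}$, and treat all parameters other than $T$ as constants.*

- *(a) If $\omega(y)=O(y^\nu)$ for some $\nu>0$, then $R_T\le T(V^\star-V_0)+\widetilde O(T^{2/3})$.*
- *(b) If the target is locally slack, then $R_T=\widetilde O(T^{2/3})$.*
- *(c) Under the hypotheses of Theorem 1 of Anonymous (2026), $R_T$ is at most the regret of CP-CPA plus $\widetilde O(T^{2/3})$.*
- *(d) On every fixed instance, $R_T/T\to V^\star-V_0$.*

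By (1), the linear terms in (a) and (d) are the smallest possible.

Suppose consumers are i.i.d. within a round. Then (a) applies if *either* $u(x)$ *or* $\xi$ has a Hölder continuous distribution function, because their sum then has one too. In particular, a bounded density for $u(x)$ permits arbitrary atoms in the noise, whether or not the target binds.

The exponent $2/3$ cannot be lowered. With $n=1$ and zero costs the target is locally slack, so for $\sigma\le1/T$ the lower bound of Kleinberg & Leighton (2003) applies to $V_\sigma$. The resolution cannot be removed either.

**Proposition 2** (The exact benchmark is not uniformly learnable). *Let $n=d=2$, $\alpha=1/10$ and $\sigma=4^{-T}/500$. There is a finite family of instances, with two-point noise and i.i.d. well-conditioned contexts, on which $V^\star=V_0\le V_\sigma+\sigma$. Every algorithm with at most $T/8$ expected stockouts on each of them has $R_T\ge T/50$ on one of them.*

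Thus a bound of the form $T^{2/3}\log^a(T/\sigma)$ requires $a\ge1/3$. Both propositions and the corollary are proved in Appendix B.

### 5.2 Coverage

**Theorem 2** (Stockout coverage). *For every sequence of contexts and valuations, and every $t$, JR-CPA satisfies $\sum_{i\le t}\mathrm{err}_i\le\alpha t$.*

*Proof.* Use induction on $t$. A guard round has no stockout. In any other round, $\sum_{i\le t}\mathrm{err}_i\le1+\sum_{i<t}\mathrm{err}_i\le\alpha t$. ∎

### 5.3 Segment-conditional coverage

Partition the values of $X$ into $Q\le T$ fixed segments. Let $V_\sigma^{\rm seg}$ be the supremum of $F(\pi)$ over $\sigma$-policies whose stockout probability, conditional on each segment, is at most $\alpha$.

**Theorem 3** (Segment-conditional coverage). *Run a separate copy of JR-CPA on each segment. The stockout rate of every segment is then at most $\alpha$ at all times, and*
$$TV_\sigma^{\rm seg}-\mathbb E\sum_{t\le T}\Pi_t=O\big(\alpha^{-1}n^2dL^{5/3}Q^{1/3}T^{2/3}\big).$$

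*Proof.* Coverage follows from Theorem 2. The copy for segment $a$ receives an i.i.d. stream from the conditional law, which has some benchmark $V_\sigma^{(a)}$. Apply Theorem 1 at its visit count $T_a$. Then use $\sum_aT_a^{2/3}\le Q^{1/3}T^{2/3}$ and $\mathbb E\sum_aT_aV_\sigma^{(a)}=TV_\sigma^{\rm seg}$. The failure events contribute at most $3nT\cdot QT^{-2}\le3n$. ∎

## 6 Conclusion

A shared price, atomic noise and a binding stockout target are compatible with $\widetilde O(T^{2/3})$ regret, with no assumption on the algorithm's trajectory. The benchmark may use any inverse-polynomial price resolution, and it cannot in general use infinite resolution.

**Limitations and outlook.** The power of $\log(1/\sigma)$ is located only between $1/3$ and $5/3$. We do not claim that the dependence on $n$, $d$ or $1/\alpha$ is optimal, and the earlier bound has no factor $1/\alpha$ in its learning term. Our constants are large and we report no experiments. The regret analysis needs i.i.d. rounds, although the coverage guarantee does not.

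## A Proof of Theorem 1

### A.1 Setup and good event

Whether a round is a guard round is decided before its context is drawn. We may therefore feed the learner and the guard rounds from two independent i.i.d. streams. Until §A.4 we study the learner alone, run to the end of the block containing its $T$-th round.

Let $H_1=8C_1d^3L^4$ be the first block length. If $T<H_1$, the theorem follows from $3nt\le3nH_1^{1/3}t^{2/3}$. So assume $T\ge H_1$.

Block lengths grow by a factor $8$ between phases, and each phase has at least two blocks. Hence every block begun by a time $t\ge H_1$ has $H\le4t$. In particular, $H\le4T$ and $\varepsilon\ge1/T$. With $M=324L/\varepsilon$, we also have
$$\beta\sqrt{LMH}\le5400\,C_1^{-1/2}\,\varepsilon H.\tag{7}$$

Fix a $\sigma$-policy $\pi^\circ$ with $G(\pi^\circ)\le\alpha$ and $F(\pi^\circ)\ge V_\sigma-1/T$. For $f\ge0$ put
$$\|f\|_\circ=\mathbb E_{\pi^\circ}\sum_jf(x_j,p),$$
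where the expectation is over a fresh round.

**Lemma A.1** (Coupling). *Fix $K$, and view $F$ and $G$ as functions of the price and of the purchase probabilities $q_1,\dots,q_n$. Both are affine in each $q_j$. Replacing $(p,q)$ by $(p',q')$ changes $G$ by at most $\|q-q'\|_1$ and $F$ by at most $\|q-q'\|_1+n|p-p'|$.*

*Proof.* Affineness follows from the independence of purchases. Generate both purchase vectors from the same uniform variables. They differ in $\|q-q'\|_1$ coordinates on average. Each differing coordinate changes the profit and the stockout indicator by at most $1$. The price change affects at most $n$ sales. ∎

**Lemma A.2** (Exact penalty). *Every $\sigma$-policy satisfies $F(\pi)-\frac\Lambda2(G(\pi)-\alpha)_+\le V_\sigma$.*

*Proof.* Suppose $G(\pi)=\alpha+z$ with $z>0$. Independently, with probability $z/(\alpha+z)$, raise the inventory to $n$. The result is a $\sigma$-policy with stockout probability $\alpha$. Each added unit costs at most $2$, so the loss is at most $2nz/\alpha$. ∎

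**Notation in a block.** Number the rounds of a block from $1$. Let $F_i,G_i$ be the values of $F,G$ at the nominal action. In a survey, put
$$J_{i,j}=|\zeta_i|\,\big[q(x_{i,j},p_i-3\delta)-q(x_{i,j},p_i+3\delta)\big].$$
Note that $|\zeta_i|$ is determined by the past.

**The good event.** Consider an adapted sequence with values in an interval of length $\ell$. By the Azuma–Hoeffding inequality, the sum of its first $t$ terms is within $\ell\sqrt{Lt}/4$ of the sum of their conditional means, except with probability $2e^{-L/8}$. We require this for every prefix of the following sequences, in every block.

- (E1) $\Psi_i(X_i,p_i,K_i)$, $F_i$ and $G_i$, conditioning on the history before $X_i$.
- (E2) $\Pi_i$ and $\mathrm{err}_i$, conditioning on the history through the executed action.
- (E3) In a survey, $r_i(x_{i,j_i},p_i)$ and $J_{i,j_i}\mathbf 1\{(x_{i,j_i},p_i)\text{ active}\}$, conditioning on the history through the nominal action.
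- (E4) In a survey, the successive values of $o$ and of $2\zeta o$ recorded in each cell, conditioning on the history through the draw of $j_i$ but before $\zeta_i$. For the union bound, cells are numbered in order of first visit.

For a calibration block we require three more inequalities. Let $y_i$ be the probability that round $i$ is a probe, given the past, and let $I_i$ indicate that it is. Since $\mathbb E[e^{-I_i}\mid\text{past}]\le e^{-y_i/2}$, Markov's inequality for the resulting supermartingale gives
$$\sum_{i\le H}y_i\le2(m+L),\tag{8}$$
except with probability $e^{-L}$.

Next condition on the past and on all contexts of the block. This determines which consumers are probed, and the pairs $(U_i,o_i)$ are then independent. Write $\mathbb E'$ for the conditional expectation. We require
$$\Big\|\sum_i\phi_i(o_i-\mathbb E'o_i)\Big\|_{\Sigma^{-1}}\le\sqrt{3dL},\qquad|\widehat g-\mathbb E'\widehat g|\le\sqrt{L/m}\quad\text{if }m\ge1.\tag{9}$$
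For the first, each of the $d+2\le3d$ coordinates of $\Sigma^{-1/2}\sum_i\phi_i(o_i-\mathbb E'o_i)$ is a weighted sum whose squared weights total at most $1$. By Hoeffding's inequality it exceeds $\sqrt L$ in absolute value with probability at most $2e^{-2L}$. The second fails with probability at most $2e^{-L/2}$.

There are $O(T^2+dT)$ requirements in total. For large $C_0$ they all hold with probability at least $1-T^{-2}$. We work on this event from now on.

### A.2 Master inequality

Write $\bar w=w+w'$, which is fixed during a block. Put $W_i=\sum_j\bar w(x_{i,j},p_i)$ and $\mathcal U=\Gamma n\varepsilon H$. Define
$$A_t=\sum_{i\le t}(V_\sigma-F_i),\qquad B_t=\Big(\sum_{i\le t}(G_i-\alpha)\Big)_+.$$

**Lemma A.3** (One block). *Suppose $(\widehat q,w)$ is valid and $\|\bar w\|_\circ\le12n\varepsilon$. If the block is a survey, suppose also that the active pairs occupy at most $M$ cells. Then for all $t\le H$,*
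$$A_t\le37\,\mathcal U,\qquad\tfrac\Lambda2B_t+\Gamma\sum_{i\le t}W_i+\beta\Gamma\sum_{i\le t}\|r_i\|_\circ\le38\,\mathcal U.\tag{10}$$
*At the end of a survey, before cells are closed, the bonus satisfies $\|r_{H+1}\|_\circ\le n\varepsilon/(7L)$.*

*Proof.* *Step 1: a lower bound on the scores.* The rule $\pi_i$ maximises the mean score among $\sigma$-policies. Compare it with $\pi^\circ$, using Lemma A.1 and $0\le\lambda_i\le\Lambda$:
$$\mathbb E_{\pi_i}\Psi_i\ge V_\sigma-1/T-3\Gamma\|\bar w\|_\circ+\beta\Gamma\|r_i\|_\circ.\tag{11}$$

*Step 2: an upper bound on the scores.* Let $\widehat G_i=\widehat G(X_i,p_i,K_i)$ and $\eta=\Lambda H^{-1/2}$. For $\lambda\in[0,\Lambda]$, update (3) gives
$$(\lambda_{i+1}-\lambda)^2\le(\lambda_i-\lambda)^2-2\eta(\lambda-\lambda_i)(\widehat G_i-\alpha)+\eta^2.$$
Summing yields $\sum_{i\le t}(\lambda-\lambda_i)(\widehat G_i-\alpha)\le\Lambda\sqrt H$. By Lemma A.1, replacing $\widehat F-\lambda\widehat G$ by $F-\lambda G$ in round $i$ costs at most $\Gamma W_i$. Hence
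$$\sum_{i\le t}\Psi_i(X_i,p_i,K_i)\le\sum_{i\le t}\Big[F_i-\lambda(G_i-\alpha)-\Gamma W_i+\beta\Gamma\sum_jr_i(x_{i,j},p_i)\Big]+\Lambda\sqrt H.\tag{12}$$

*Step 3: the bonuses.* The radii of cell $k$ at its successive visits sum to at most $3\sqrt{Lm_k}$. By Cauchy–Schwarz, $\sum_ir_i(x_{i,j_i},p_i)\le3\sqrt{LMH}$. Since $j_i$ is uniform, (E3) gives
$$\sum_{i,j}r_i(x_{i,j},p_i)\le4n\sqrt{LMH}.$$

*Step 4: assembly.* The scores have range $O(\beta\Gamma n)$. Combine (11), (12) and (E1), and take the better of $\lambda=0$ and $\lambda=\Lambda$:
$$A_t+\Lambda B_t+\Gamma\sum_{i\le t}W_i+\beta\Gamma\sum_{i\le t}\|r_i\|_\circ\le36\,\mathcal U+O\big(\beta\Gamma n\sqrt{LMH}\big)\le37\,\mathcal U.\tag{13}$$
The last step is (7) with $C_1$ large. This proves the first half of (10).

The average of $\pi_1,\dots,\pi_t$ is a $\sigma$-policy. Lemma A.2 and (E1) therefore give
$$A_t+\tfrac\Lambda2B_t\ge-O(\Gamma\sqrt{LH})\ge-\mathcal U.$$
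Subtracting this from (13) proves the second half.

Finally, $r_i$ decreases pointwise in $i$. So $\|r_{H+1}\|_\circ\le38n\varepsilon/\beta\le n\varepsilon/(7L)$. ∎

### A.3 Supporting lemmas

Call $\widehat u$ *$\delta$-accurate with shift $b$* if $|u(x)+b-\widehat u(x)|\le\delta$ for all $x\in D$. The learner never needs to know $b$. By construction, every active pair has its context in $D$.

**Lemma A.4** (Survey). *Suppose a survey at scale $\delta$ uses a predictor that is $\delta$-accurate with shift $b$.*

- *(i) Every pair resolved by (4) satisfies $|\widehat q'-q|\le w'$.*
- *(ii) If a cell was flagged, every such pair also satisfies $q(x,p-3\delta)-q(x,p+3\delta)\le w'(x,p)$.*
- *(iii) A flagged cell $k^\circ$ satisfies $\mathbb P(|\xi-b-k^\circ\delta|\le5\delta)\ge\varepsilon$.*
- *(iv) At most $36L/\varepsilon$ cells stay open. In each, the true residuals $p-u(x)$ lie in an interval of length $3\delta$.*

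*Proof.* Put $\widetilde S(y)=S(b+y\delta)$. A pair in cell $k$ has
$$p-u(x)\in\big[b+(k-1)\delta,\ b+(k+2)\delta\big].$$
This proves the second sentence of (iv). It also gives
$$\widetilde S(k+5)\le q(x,p+3\delta)\le\widetilde S(k+2)\le q(x,p)\le\widetilde S(k-1)\le q(x,p-3\delta)\le\widetilde S(k-4).\tag{14}$$

For a sampled cell, let $\mu_k$ be the average of the conditional means of its samples. Let $\bar Z_k$ be the sum of the conditional means of the increments of $Z_k$. Thus $\bar Z_k$ is the sum of $J_{i,j_i}$ over the visits to $k$. By (E4) and (14), at all times,
$$|\widehat\mu_k-\mu_k|\le r_k,\qquad|Z_k-\bar Z_k|\le\sqrt{Lm_k},\qquad\widetilde S(k+5)\le\mu_k\le\widetilde S(k-4).\tag{15}$$

When $k^\circ$ is flagged, (15) gives $\bar Z_{k^\circ}\ge\varepsilon m_{k^\circ}$. By (14), $\widetilde S(k^\circ-4)-\widetilde S(k^\circ+5)\ge\varepsilon$. This proves (iii).

As long as there is no flag, every cell satisfies
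$$\bar Z_k\le\varepsilon m_k+2\sqrt{Lm_k}.\tag{16}$$
Claims (i) and (ii) are trivial for pairs with $w'=1$, which include those in unsampled cells.

*Case 1: no cell is flagged.* Each sample in cell $k$ has conditional mean equal to the midpoint of an interval $[q(x',p'+3\delta),\,q(x',p'-3\delta)]$, where $(x',p')$ is the sampled pair. By (14), this interval contains $q(x,p)$ for *every* pair $(x,p)$ in the cell. Therefore $|q(x,p)-\mu_k|\le\bar Z_k/(2m_k)$. If $r_k<1$, then (15) and (16) give $|q(x,p)-\widehat\mu_k|\le\varepsilon/2+2r_k$. This proves (i), and no cell stays open.

*Case 2: a cell is flagged.* Let $k$ have both neighbours $k^\pm$. Since $k^-\le k-9$ and $k^+\ge k+9$, (15) gives
$$\mu_{k^+}\le\widetilde S(k+5)\le\widetilde S(k-4)\le\mu_{k^-}.$$
So $\mu_k$ and all terms of (14) lie in $[\mu_{k^+},\mu_{k^-}]$. Counts in one group differ by a factor less than $2$, so $r_{k^-}+r_{k^+}\le3r_k$.

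If (5) holds, then $\mu_{k^-}-\mu_{k^+}\le\varepsilon+6r_k$. This proves (i) and (ii).

If (5) fails, then $\mu_{k^-}-\mu_{k^+}>\varepsilon$. Within one group, the differences $\mu_{k^-}-\mu_{k^+}$ are nonnegative, and their sum telescopes to at most $18$. So at most $18/\varepsilon$ cells of the group fail (5), and at most $18$ lack a neighbour. There are at most $1+\log_2(4T)\le L$ groups. This proves (iv). ∎

**Lemma A.5** (Calibration). *In every phase, the calibration block of stage $s$ has the following properties.*

- *(i) It makes $m\le\varepsilon H$ probes.*
- *(ii) A fresh round contains a context removed from $D$ by this block with probability at most $\varepsilon/L$.*
- *(iii) The new predictor is $\delta$-accurate on the new domain, with a shift of absolute value at most $14(1-2^{-s})/\rho$.*

*Proof.* We use induction on $s$. For $s\ge1$, the old predictor is $2\delta$-accurate with a shift $|b|\le14/\rho$. For $s=0$ it is zero. In both cases $\|\phi\|_2^2\le e^L$ on $D$, when $C_0$ is large.

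*Step 1: the number of probes.* Each probe multiplies $\det\Sigma$ by more than $1+\tau^2\ge e^{\tau^2/2}$. Since $m\le4T\le e^L$, the total factor is at most $(1+e^{6L})^{d+2}\le e^{21dL}$. Hence
$$m\tau^2\le42dL.\tag{17}$$
Thus $m=O(d^3L^3\varepsilon^{-2})$, and $2(m+L)\le\varepsilon H/L$ for large $C_1$. This proves (i).

The probabilities $y_i$ decrease, because $\Sigma$ increases. The probability in (ii) is $y_{H+1}$. By (8) it is at most $2(m+L)/H\le\varepsilon/L$.

*Step 2: regression.* Suppose $\|\vartheta\|_2\le e^{2L}$ and $|\mathbb E'o_i-\phi_i^\top\vartheta|\le\chi$ for all probes. We have
$$\Sigma(\widehat\vartheta-\vartheta)=-e^{-4L}\vartheta+\sum_i\phi_i(o_i-\mathbb E'o_i)+\sum_i\phi_i(\mathbb E'o_i-\phi_i^\top\vartheta).$$
The three terms have $\Sigma^{-1}$-norms at most $1$, $\sqrt{3dL}$ and $\chi\sqrt m$. These bounds use $\Sigma\succeq e^{-4L}I$, (9), and $\Sigma\succeq\sum_i\phi_i\phi_i^\top$ respectively. By (17), every $x$ in the new domain satisfies
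$$|\phi(x)^\top(\widehat\vartheta-\vartheta)|\le(3\tau+7\chi)\sqrt{dL}.\tag{18}$$

For $s=0$, a probe of $x$ has mean $\mathbb P(U\le v\mid x)=u(x)$. Take $\vartheta=(\theta^\star,0,0)$ and $\chi=0$. The right side of (18) is at most $\varepsilon$, which proves (iii) with shift $0$. From now on let $s\ge1$.

*Step 3: the response is almost linear.* Let $\varsigma(z)=1/(1+e^{-z})$. Put $a(x)=u(x)+b-\widehat u(x)$, so that $|a(x)|\le2\delta=\rho h$ on $D$. A probe of $x$ returns $1$ exactly when
$$U\le\varsigma\Big(\frac{\xi-b-2\delta k^\circ+a(x)}h\Big).$$
Its mean is therefore $\psi(a(x))$, where
$$\psi(a)=\mathbb E\,\varsigma\Big(\frac{\xi-b-2\delta k^\circ+a}h\Big).$$

Let $g=h\psi'(0)\le1/4$. Lemma A.4(iii), applied to the previous survey at scale $2\delta$, gives
$$g\ge\varepsilon\,\varsigma'(5\rho)\ge\varepsilon/6.$$
Since $|\varsigma''|\le\varsigma'$, we have $|\psi''|\le\psi'/h$. For $|a|\le\rho h$ it follows that
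$$e^{-\rho}g\le h\psi'(a)\le e^\rho g,\qquad|\psi(a)-\psi(0)-ga/h|\le g\rho^2.\tag{19}$$

Now $\psi(0)+ga(x)/h=\phi(x)^\top\vartheta$ for
$$\vartheta=\big(g\theta^\star/h,\ \psi(0)+gb/h,\ -g/h\big).$$
Because $1/h\le2^LT$, we have $\|\vartheta\|_2\le e^{2L}$ for large $C_0$. Apply (18) with $\chi=g\rho^2$ and $\tau\le6g\rho^2$. On the new domain,
$$\big|\phi(x)^\top\widehat\vartheta-\psi(0)-ga(x)/h\big|\le25g\rho^2\sqrt{dL}=g\rho/4.\tag{20}$$

*Step 4: the slope.* Sum (ii) over the stages so far. A fresh round has a context outside the new domain with probability at most $\varepsilon<1$, so the new domain contains some $x$. The constant coordinate of $\phi$ and Cauchy–Schwarz give
$$\tau^2\ge\|\phi(x)\|^2_{\Sigma^{-1}}\ge\frac1{m+e^{-4L}}.$$
Hence $m\ge\tau^{-2}/2$.

Since $\int_0^{\varsigma(z)}(1-2y)\,dy=\varsigma'(z)$, a probe of $x$ has $\mathbb E'[o(1-2U)]=h\psi'(a(x))$. By (9) and (19),
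$$|\widehat g-g|\le2\rho g+\tau\sqrt{2L}\le3\rho g\le g/10.$$

*Step 5: the error halves.* Let $b'=b+h\psi(0)/\widehat g$. By (20), the new predictor differs from $u(x)+b'$ on the new domain by at most
$$\Big|\frac g{\widehat g}-1\Big|\,|a(x)|+\frac g{\widehat g}\cdot\frac{\rho h}4\le2\delta\Big(\frac19+\frac{10}{36}\Big)<\delta.$$
Finally, $|b'-b|\le h/\widehat g\le14\cdot2^{-s}/\rho$. This completes the induction. ∎

**Lemma A.6** (The width halves in each phase). *The hypotheses of Lemma A.3 hold in every block. A completed phase of accuracy $\varepsilon$ produces a valid table with $\|w'\|_\circ\le4n\varepsilon$.*

*Proof.* By Lemma A.5(iii), Lemma A.4 applies to every survey. The new table is valid by Lemma A.4(i), since all its other entries have width $1$.

*Number of cells.* At stage $0$, the values $p-\widehat u(x)$ lie in $[-1-\varepsilon,1+\varepsilon]$. This interval meets at most $2/\varepsilon+3\le M$ cells.

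At a later stage with scale $\delta$, Lemma A.4(iv) places the true residuals of active pairs in at most $36L/\varepsilon$ intervals of length $6\delta$. The values $p-\widehat u(x)$ then lie in as many intervals of length $8\delta$. Each meets at most nine cells, so there are at most $M$ cells.

*Widths.* We use induction over blocks. The old table has $\|w\|_\circ\le8n\varepsilon$, by the previous phase or, in the first phase, because $\|1\|_\circ=n$. Each pair is resolved once in a phase. So at any time $\|w'\|_\circ$ is at most the sum of four contributions.

1. The terms $\varepsilon$ in (4) contribute at most $n\varepsilon$.
2. The terms $7r_k$ contribute at most $n\varepsilon/L$ per completed survey, by Lemma A.3 for that survey.
3. Contexts removed from $D$ contribute at most $n\varepsilon/L$ per completed calibration, by Lemma A.5(ii).
4. Pairs left after stage $L-1$ contribute at most $n\varepsilon$. Indeed, for each $x$ their prices have measure at most $(36L/\varepsilon)\,2^{1-L}\varepsilon\le\sigma/T\le\sigma\varepsilon$, and $\pi^\circ$ has density at most $1/\sigma$.

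Thus $\|w'\|_\circ\le4n\varepsilon$ throughout the phase, and $\|\bar w\|_\circ\le12n\varepsilon$ at the start of each of its blocks. ∎

**Lemma A.7** (Executed actions). *There is an absolute constant $C_2$ such that every prefix of every block satisfies*
$$\sum_{i\le t}(V_\sigma-\Pi_i)\le C_2\,\mathcal U,\qquad\Lambda\sum_{i\le t}(\mathrm{err}_i-\alpha)\le C_2\,\mathcal U.$$

*Proof.* By (10) and (E2), it suffices to show that passing from nominal to executed actions changes $\sum F_i$ and $\sum G_i$ by $O(n\varepsilon H)$.

In a calibration block this follows from Lemma A.5(i).

In a survey, the posted price is within $3\delta$ of the nominal one. By Lemma A.1, the change in round $i$ is at most $3n\delta+\sum_jJ_{i,j}$. The first terms total at most $3n\varepsilon H$.

A resolved pair either has $w'=1$, or was resolved in an earlier survey of this phase. That survey had a flag and a larger scale. By Lemma A.4(ii), $J_{i,j}\le w'(x_{i,j},p_i)$ in both cases. By (10), resolved pairs therefore contribute at most $\sum_iW_i\le38n\varepsilon H$.

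By (E3), active pairs contribute at most $n\big(\sum_k\bar Z_k+\sqrt{LH}\big)$. Inequality (16) holds until a flag is raised. The flagging round adds at most $1$ to $\sum_k\bar Z_k$, and later rounds add nothing. Hence, by (7),
$$\sum_k\bar Z_k\le1+\varepsilon H+2\sqrt{LMH}=O(\varepsilon H).\qquad∎$$

### A.4 The safety term and the end of the proof

*The learner.* Fix $H_1\le t\le T$ and put $\varepsilon_*=(d^3L^5/t)^{1/3}$. We sum $\varepsilon H$ over the blocks begun by the learner's $t$-th round.

These blocks have total length at most $5t$. So those with $\varepsilon\le\varepsilon_*$ contribute at most $5\varepsilon_*t$. A phase has at most $2L$ blocks, so the others contribute at most
$$2C_1d^3L^5\sum_{\varepsilon>\varepsilon_*}\varepsilon^{-2}\le3C_1d^3L^5\varepsilon_*^{-2}=3C_1\varepsilon_*t.$$
By Lemma A.7, the learner's first $t$ rounds satisfy
$$\max\Big\{\sum_{i\le t}(V_\sigma-\Pi_i),\ \Lambda\sum_{i\le t}(\mathrm{err}_i-\alpha)\Big\}\le\mathcal E(t):=C_3\,\Gamma n\,dL^{5/3}t^{2/3},\tag{21}$$
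for an absolute constant $C_3$. This also holds for $t<H_1$, when both sums are at most $\Lambda t\le\Lambda H_1^{1/3}t^{2/3}$.

*The guard rounds.* Consider the first $t$ rounds of the full algorithm, and suppose $Y\ge1$ of them are guard rounds. Let $t'$ be the last of these. Then $\alpha t'<1+\sum_{i<t'}\mathrm{err}_i$. All these stockouts occurred in the $t'-Y$ learner rounds before $t'$. So (21) gives
$$\alpha Y<1+\mathcal E(t)/\Lambda.$$
Guard rounds therefore cost at most $3nY\le\Lambda+\mathcal E(t)$.

The total regret against $V_\sigma$ is thus at most $\Lambda+2\mathcal E(t)$. Since $\Gamma\le5n/\alpha$, this is the claimed bound. The failure event adds at most $3n/T$ to the expectation. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Proposition 1

**(a)** Take a policy with $G(\pi)\le\alpha$, and condition on $X$ and its action $(p,K)$. Let $\omega_X$ be the conditional probability of the event defining $\omega(\sigma)$. Put $\kappa_j=\mathbb P(|v_j-p|\le\sigma\mid X)$. Moving the price by at most $\sigma$ changes $q(x_j,p)$ by at most $\kappa_j$.

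Let $j^*$ maximise $\kappa_j$. By conditional independence, every $j\ne j^*$ satisfies
$$\kappa_j^2\le\kappa_j\kappa_{j^*}\le\omega_X.$$

Suppose $p\in[\sigma,1-\sigma]$. By monotonicity, some mixture of the uniform laws on $[p-\sigma,p]$ and $[p,p+\sigma]$ gives a price $p'$ with $\mathbb E\,q(x_{j^*},p')=q(x_{j^*},p)$. Use this price and keep $K$. By Lemma A.1, changing coordinate $j^*$ alone has no effect on average. Changing the other coordinates and the price then moves $G$ by at most $n\sqrt{\omega_X}$, and $F$ by at most $n\sqrt{\omega_X}+n\sigma$.

Suppose instead that $p$ is within $\sigma$ of $0$ or $1$. Then every $\kappa_j\le\omega_X\le\sqrt{\omega_X}$. Use whichever of the two uniform laws is supported in $[0,1]$. The same bounds hold.

The result is a $\sigma$-policy. Jensen's inequality and Lemma A.2 give (a).

**(b)** Let $P(p)=\max_KF(X,p,K)\ge0$. For $p'\le p$ we claim that $P(p')\ge P(p)-n(p-p')$. Take an optimal inventory at $p$ and discard its units with $c_k>p'$. These are the last units, and each earned at most $p-p'$. Each remaining unit has a nonnegative margin at $p'$ and sells at least as often, so it loses at most $p-p'$. This proves the claim.

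Let $p^\star$ be the optimal price in the slackness condition. If $p^\star\ge\sigma$, draw the price uniformly from $[p^\star-\sigma,p^\star]$. Otherwise draw it uniformly from $[0,\sigma]$, noting that then $P(p^\star)\le n\sigma$. Stock a profit-maximising inventory that meets the target. This is a safe $\sigma$-policy with profit at least $V^\star-n\sigma$.

**(c)** Keep the inventory of $\pi$. If $p\ge\sigma$, replace $p$ by a uniform point of $[p-\sigma,p]$ and apply Lemma A.1. If $p<\sigma$, use a uniform point of $[p,p+\sigma]$. In the second case no stockout is added, and each lost sale was worth at most $\sigma$.

The resulting $\sigma$-policy has profit at least $F(\pi)-n\sigma-J_\sigma(\pi)$ and stockout probability at most $G(\pi)+J_\sigma(\pi)$. Apply Lemma A.2.

**(d)** The function $S$ is left-continuous. By dominated convergence, $J_\sigma(\pi)\to0$ for each fixed $\pi$. Apply (c) to safe policies with profit arbitrarily close to $V_0$. ∎

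### B.2 Proof of Corollary 1

Here $L=O(\log^2T)$, and $\sigma$ decays faster than every power of $T$. Parts (a), (b) and (d) follow from Theorem 1 and the corresponding parts of Proposition 1. The lower bound in (d) is (1), which applies by Theorem 2.

For (c), let $\pi$ be the induced policy of CP-CPA. For a fixed step size, Theorem 2 of Anonymous (2026) bounds its number of stockouts by $\alpha T+O(1)$. So $G(\pi)\le\alpha+O(1/T)$.

The adjacent-jump budget is Assumption A.5 of that paper. It concerns an event of probability $1-O(T^{-2})$ and the rounds after the first $\lceil T^{2/3}\rceil$. It bounds by $\widetilde O(nT^{2/3})$ the total decrease of $S$ over windows around the played residuals. These windows extend at least $\Delta\asymp T^{-1/3}$ below the true residuals.

For large $T$ we have $\sigma\le\Delta$, and hence $TJ_\sigma(\pi)=\widetilde O(T^{2/3})$. Proposition 1(c) now gives
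$$T(V^\star-V_\sigma)\le T\big(V^\star-F(\pi)\big)+\widetilde O(T^{2/3}).$$
The first term on the right is the regret of CP-CPA. Apply Theorem 1. ∎

### B.3 Proof of Proposition 2

*The instances.* Contexts are independent and uniform on $\{e_1,e_2\}$. The noise is $\pm0.1$ with equal probability. Costs are $c_k=0$ and $\gamma_k=1/2$. Let
$$\theta^\star=(z+0.1,\ z-\sigma-0.1),\qquad z\in\{0.64+i\sigma:\ 1\le i\le10\cdot4^T\}\subset(0.64,0.66].$$
A *high* consumer ($e_1$) has valuation $z$ or $z+0.2$. A *low* consumer ($e_2$) has valuation $z-\sigma-0.2$ or $z-\sigma$. Put $\mu=z-1/2\ge0.14$.

*The benchmark.* Unit $k$ earns $p\,\mathbb P(N\ge k)-1/2$, so only prices above $1/2$ can be profitable.

- With two low consumers, each unit earns at most $\frac34(0.66)-\frac12<0$ at such prices. The optimum is $0$.
- With two high consumers, price $z$ earns $2\mu$. A higher price earns at most $\frac34(0.86)-\frac12<2\mu$. The optimum is $2\mu$.
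- With one of each, the second unit is never profitable. The first earns at most $\mu$, and is unprofitable above $z$. The optimum is $\mu$.

So it is optimal to post $z$ and stock one unit per high consumer. This never stocks out, and $V^\star=V_0=\mu$. A uniform price in $I_z=(z-\sigma,z]$ produces the same demand, so $V_\sigma\ge\mu-\sigma$.

*Missing the window is costly.* Consider a round with one consumer of each type and a price outside $I_z$. We claim that $F\le2\mu G$.

If $p>z$ or $p\le1/2$, then $F\le0$. Otherwise $1/2<p\le z-\sigma$. Then $K=0$ earns $0$, and $K=2$ earns $\frac32p-1<0$. Finally, $K=1$ earns at most $\mu$ and has $G=1/2$. This proves the claim.

Such a round has regret at least $\mu(1-2G)$, and every other round has nonnegative regret. In expectation, half of all rounds have one consumer of each type. Therefore
$$R_T\ge\mu\Big(\frac T2-T\,\mathbb P(\text{some posted price lies in }I_z)-2\,\mathbb E\sum_{t\le T}\mathrm{err}_t\Big).$$

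*The window cannot be found.* Fix the contexts and the algorithm's random seed, whose laws do not depend on $z$. Each round has four possible observations. So over all observation histories, the algorithm can post at most $\sum_{t=0}^{T-1}4^t\le4^T$ distinct prices.

The $10\cdot4^T$ windows $I_z$ are disjoint, so at most a tenth of them contain such a price. By averaging, for some $z$ the probability in the last display is at most $1/10$. On that instance,
$$R_T\ge0.14\Big(\frac12-\frac1{10}-\frac14\Big)T\ge\frac T{50}.\qquad∎$$
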